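# A Short Proof of the Koo–Kil Risk Bound for Regression Using the Sample Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Koo and Kil (2008), which bounds the expected risk of a regression model through its modulus of continuity. The proof splits the loss into an approximation part and a noise part. It then applies Markov's inequality once and Chebyshev's inequality once, and the rest is one-variable calculus. All constants of the theorem are retained, while its double sum over pairs of samples turns out to be unnecessary. As in the original proof, the estimation function does not depend on the samples at which it is evaluated. An example shows that the theorem is false without this convention.

**Keywords:** regression models, risk bounds, modulus of continuity, Hoeffding's inequality, sample maximum

## 1. Introduction

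A regression model is judged by its expected risk, but only its empirical risk can be observed. Model selection therefore depends on bounds for the gap between the two. Koo and Kil (2008, Theorem 1) bounded this gap using the modulus of continuity of the estimation function, and derived from the bound their modulus of continuity information criterion (MCIC). Their proof compares a new observation with every sample, which produces double sums. It applies the inequality of Hoeffding (1963) to three such sums, treats the noiseless and noisy cases in turn, and conditions on a truncation of the noise. We know of no later proof.

The difficulty of the theorem is that the coefficient of its deviation term depends on the samples, whereas Hoeffding's inequality needs a range fixed in advance. The original argument passes over this point. It also treats the row averages of a double sum as independent, and uses a bound on one noise variable for all of them. A complete proof must therefore do more than abbreviate it.

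What is needed is Hoeffding's inequality with the sample maximum in place of the range. That inequality is a consequence of known results. It follows from the mean bound of Anderson (1969) together with the sharp one-sided form of the inequality of Dvoretzky et al. (1956); see Learned-Miller and Thomas (2019) for the comparison with Hoeffding's bound. The sharp form is due to Massart (1990). Reeve (2024) extended it to all confidence levels using a reverse martingale and a saddle point, and Le Boudec (2026) gave a more elementary proof of Massart's result. A second route uses products of affine functions of the observations, as in Kaplan (1987) and Wang and Zhao (2003). Ming et al. (2026) and Zhu and Duchi (2026) showed that such a product may be optimized after the data are seen, and this also yields the inequality.

We use none of these results, although we borrow two ideas from them. One is the product statistic. The other is Reeve's observation that a single parameter value can serve for all levels at once. We write that value down explicitly, so that Markov's inequality for one product is enough. From Koo and Kil we keep the passage to a nearest sample and the use of Chebyshev's inequality for the noise. The resulting proof has no double sums, conditioning, martingales or separate noiseless argument.

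Section 2 recalls the setting and the bound of Koo and Kil. Section 3 states the concentration lemma and the risk bounds that follow from it. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes. The whole proof of the main theorem is in Appendices A.1 and A.2.

## 2. Risk Bounds for Regression Models

Let $X\subset\mathbb R^m$ be compact, and let the target function $f$ be continuous on $X$. The samples $(x_i,y_i)$, $i=1,\dots,N$, are independent copies of a pair $(x,y)$ with

$$y=f(x)+\varepsilon,\qquad E\varepsilon=0,\qquad E\varepsilon^2=\sigma_\varepsilon^2<\infty .$$

Let $f_n=\sum_{k=1}^n w_k\phi_k$ be a continuous estimation function. Its expected and empirical risks in the $L_1$ sense are

$$R(f_n)=E|y-f_n(x)|,\qquad R_{emp}(f_n)=\frac1N\sum_{i=1}^N|y_i-f_n(x_i)| .$$

Throughout, $f_n$ is fixed. By conditioning, this covers a function trained on independent data. The convention is implicit in the proof of Koo and Kil, where the values $f_n(x_i)$ are treated as i.i.d. copies of $f_n(x)$. Section 4 shows that it cannot be dropped.

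The modulus of continuity of a continuous function $g$ is

$$\omega(g,h)=\max\{|g(u)-g(u')| : u,u'\in X,\ \|u-u'\|_2\le h\}. \tag{1}$$

Fix a point $x^*\in X$ at which $|f-f_n|$ is largest. The radius $h_0$ may be any number, possibly depending on the samples, such that

$$h_0\ge\min_i\|x_i-x^*\|_2 . \tag{2}$$

Condition (14) of Koo and Kil consists of (2) and an upper bound on $h_0$, which we do not need. For a confidence parameter $\delta\in(0,1)$, put

$$t_\delta=\sqrt{\frac1{2N}\ln\frac2\delta}.$$

Their Theorem 1 concerns $m=1$ and $f\in C^1(X)$. It asserts that, with probability at least $1-2\delta$,

$$R(f_n)\le R_{emp}(f_n)+\frac1{N^2}\sum_{i,j=1}^N\bigl(|y_i-y_j|+|f_n(x_i)-f_n(x_j)|\bigr)+\bigl(\omega(f_n,h_0)+C\bigr)t_\delta, \tag{3}$$

where, for suitable $x_0,x_0'\in\{x_1,\dots,x_N\}$,

$$C=|f_n(x_0)-f_n(x_0')|+2\|f\|_\infty+2\sigma_\varepsilon\sqrt{1/\delta}. \tag{4}$$

Their proof takes the pair that makes $C$ largest, so it is enough to establish the bound for some pair.

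## 3. Risk Bounds Based on the Sample Maximum

We first state the concentration inequality and then apply it to the loss.

### 3.1 Hoeffding's Inequality with the Sample Maximum

A bar denotes the average over $i=1,\dots,N$.

**Lemma 1** *Let $U_1,\dots,U_N$ be i.i.d. nonnegative random variables with finite mean $\mu$. Then, for every $t>0$,*

$$\Pr\Bigl\{\bar U>\mu+t\max_iU_i\Bigr\}\le e^{-2Nt^2}.$$

The proof is in Appendix A.1. The event does not change when the $U_i$ are rescaled. At one particular scale, it forces $\prod_i(1+U_i)$ to exceed its mean by a factor $e^{2Nt^2}$, whatever the sample maximum may be.

### 3.2 Risk Bounds with the Modulus of Continuity

We apply the lemma to the amounts by which the errors $|f(x_i)-f_n(x_i)|$ fall short of the error at $x^*$. The largest of these amounts is controlled by the modulus of continuity, and this gives the main result.

**Theorem 1** *In the setting of Section 2, with any $m\ge1$, let $x_0$ be a sample nearest to $x^*$, and let $x_0'$ be a sample at which $|f-f_n|$ is smallest. Define $C$ by (4). Then, with probability at least $1-2\delta$, every $h_0$ satisfying (2) gives*

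$$R(f_n)\le R_{emp}(f_n)+\bigl(\omega(f_n,h_0)+C\bigr)t_\delta. \tag{5}$$

*In particular, (3) holds, because its double sum is nonnegative.*

The proof is in Appendix A.2. Koo and Kil pass from (3) to the MCIC through their Corollary 1, which they prove by a spectral decomposition. It is immediate from (5).

**Corollary 1** *Let $\lambda_{\max}$ be the largest eigenvalue of the matrix $(|y_i-y_j|)_{i,j}$. Then, with probability at least $1-2\delta$,*

$$R(f_n)\le3R_{emp}(f_n)+\frac2N\lambda_{\max}+\bigl(\omega(f_n,h_0)+C\bigr)t_\delta .$$

The proof is in Appendix A.3. Comparison with (5) shows that the factor 3, which is the source of the weight $1/3$ in the MCIC, is not needed for the bound.

The same decomposition of the loss gives the multivariate bound of Koo and Kil (2008, Theorem 2), with the Euclidean modulus (1).

**Theorem 2** *In the setting of Theorem 1, with probability at least $1-\delta$, every $h_0$ satisfying (2) gives*

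$$R(f_n)\le R_{emp}(f_n)+\Bigl(\omega(f-f_n,h_0)+|f(x_0)-f_n(x_0)|+\sigma_\varepsilon\sqrt{2/\delta}\Bigr)t_\delta. \tag{6}$$

The proof is in Appendix B.1. Koo and Kil state this second bound with a modulus taken along the coordinate axes, but their step (31) requires (1). The second example below shows that the axis version is false. The two moduli coincide when $m=1$, so the main theorem is not affected.

## 4. Examples

The first example shows that (3) can fail when $f_n$ is fitted to the samples that appear in the bound. Let $X=[1,2N]$, let $x$ be uniform on the integers in $X$, and take $f\equiv1$ with no noise. Use the $n=2N$ kernel functions $\phi_k(x)=\max\{0,1-|x-k|\}$. The least squares solution of minimum norm has $w_k=1$ if $k$ was sampled and $w_k=0$ otherwise. At least half of the integers are missed, so $R(f_n)\ge1/2$. However, the empirical risk and the double sum vanish, $C=2$, and $\omega(f_n,h)\le1$ for every $h$. The right side of (3) is thus at most $3t_\delta$, and (3) fails with probability one when $N>18\ln(2/\delta)$.

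The second example concerns the modulus in (6). Let $X=[0,1]^m$, take $f\equiv0$ with no noise, and let $f_n$ be the average of the coordinates. The modulus of $f-f_n$ along the axes is at most $1/m$. Let $x$ equal $(1,\dots,1)$ with probability $1/(2N)$ and the origin otherwise, so that $R(f_n)=1/(2N)$. With probability at least $1/2$, all samples lie at the origin. The axis version of (6) would then give $R(f_n)\le t_\delta/m$. Hence that version fails for $\delta<1/2$ and $m>2Nt_\delta$.

## 5. Conclusion

The main theorem of Koo and Kil follows from one decomposition of the loss and a form of Hoeffding's inequality that can be proved in a few lines. The argument keeps the original constants, removes the double sum and the differentiability assumption, and works in every dimension. It applies to fixed or independently trained estimation functions. For functions fitted to the same samples, the bound is false without further assumptions.

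## Appendix A.

This appendix contains the proofs of Lemma 1, Theorem 1 and Corollary 1.

### A.1 Proof of Lemma 1

We use two standard facts about $B(s)=s/(e^s-1)$, $s>0$, and include their verification.

- *$B$ is convex and $B'<0$.* Indeed, $B'=-v'/(e^s-1)^2$ and $B''=e^sv/(e^s-1)^3$, where $v(s)=(s-2)e^s+s+2$ satisfies $v(0)=v'(0)=0$ and $v''=se^s>0$.

- *For $\mu,s>0$, we have $\ln(1+\mu)\le\mu B(s)+s^2/8$.* This is the computation behind Hoeffding's lemma. For $p\ge0$, the function $\psi(u)=\ln(1+p(e^u-1))$, $u\ge 0$, has $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\psi(s)\le ps+s^2/8$, and we take $p=\mu/(e^s-1)$.

If $\mu=0$, then all $U_i$ vanish almost surely and the lemma is trivial. Otherwise, multiply the $U_i$ by a positive constant so that $\mu=-t/B'(4t)$. The convex function $s\mapsto\mu B(s)+ts$ then has its minimum at $s=4t$.

Suppose that $\bar U>\mu+t\max_iU_i$, and write $\max_iU_i=e^s-1$ with $s>0$. Concavity of $\ln(1+u)$ on $[0,e^s-1]$ gives $\ln(1+U_i)\ge B(s)U_i$. Therefore

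$$\frac1N\sum_{i=1}^N\ln(1+U_i)\ \ge\ B(s)\bar U\ >\ \mu B(s)+ts\ \ge\ \mu B(4t)+4t^2\ \ge\ \ln(1+\mu)+2t^2,$$

where the last step is the second fact at $4t$. Thus $\prod_i(1+U_i)>(1+\mu)^Ne^{2Nt^2}$. By independence, the product has mean $(1+\mu)^N$, so Markov's inequality completes the proof. □

### A.2 Proof of Theorem 1

Put $r=|f-f_n|$ and

$$U_i=r(x^*)-r(x_i),\qquad V_i=|y_i-f_n(x_i)|-r(x_i).$$

The pairs $(U_i,V_i)$ are i.i.d., with $U_i\ge0$ and $|V_i|\le|y_i-f(x_i)|$. In particular, $EV_i^2\le\sigma_\varepsilon^2$. The $i$th loss equals $r(x^*)-U_i+V_i$, so

$$R(f_n)-R_{emp}(f_n)=(\bar U-EU_1)+(EV_1-\bar V). \tag{7}$$

By Lemma 1, the first term exceeds $t_\delta\max_iU_i$ with probability at most $\delta/2$. By Chebyshev's inequality, the second exceeds $2\sigma_\varepsilon t_\delta/\sqrt\delta$ with probability at most

$$\frac{\delta}{4Nt_\delta^2}=\frac{\delta}{2\ln(2/\delta)}<\delta .$$

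(If $\sigma_\varepsilon=0$, this term is zero almost surely.) Finally, since $\|x^*-x_0\|_2\le h_0$,

$$\begin{aligned}\max_iU_i=r(x^*)-r(x_0')&\le2\|f\|_\infty+|f_n(x^*)-f_n(x_0')|\\&\le2\|f\|_\infty+\omega(f_n,h_0)+|f_n(x_0)-f_n(x_0')| .\end{aligned}$$

Substituting these bounds in (7) gives (5) outside an event of probability less than $2\delta$. □

### A.3 Proof of Corollary 1

The matrix is symmetric with trace zero, so $\lambda_{\max}\ge0$. Since also $R_{emp}(f_n)\ge0$, the claim follows from (5). □

## Appendix B.

This appendix treats the multivariate bound, which plays no part in the proof of the main theorem.

### B.1 Proof of Theorem 2

Keep the notation of Appendix A.2, and put $b=r(x^*)$. Then $0\le U_i\le b$ and $b\le\omega(f-f_n,h_0)+r(x_0)$. It therefore suffices to show that, with probability at least $1-\delta$,

$$R(f_n)-R_{emp}(f_n)\le\bigl(b+\sigma_\varepsilon\sqrt{2/\delta}\bigr)t_\delta. \tag{8}$$

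Suppose first that $\delta\le1/4$. By Lemma 1, the first term of (7) exceeds $bt_\delta$ with probability at most $\delta/2$. By Chebyshev's inequality, the second exceeds $\sigma_\varepsilon t_\delta\sqrt{2/\delta}$ with probability at most $\delta/\ln(2/\delta)\le\delta/2$. This proves (8).

Now suppose that $\delta>1/4$, and put $q=(1-\delta)/\delta$. Cantelli's inequality says that a centered random variable with standard deviation at most $\tau$ exceeds $\tau\sqrt q$ with probability at most $1/(1+q)=\delta$. Since $U_i\in[0,b]$ has standard deviation at most $b/2$, this applies to (7) with $\tau=(b/2+\sigma_\varepsilon)/\sqrt N$. Then (8) follows from the two inequalities

$$q\le2\ln(2/\delta)=4Nt_\delta^2,\qquad q\le\frac{\ln(2/\delta)}{\delta}=\frac{2Nt_\delta^2}{\delta}.$$

For the first, put $u=1/\delta\in[1,4]$ and note that the concave function $2\ln(2u)-u+1$ is positive at both endpoints. The second follows from $1-\delta\le\ln(1/\delta)$. □
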